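# A Geometric Observability Criterion and a Global Flux Observer for Induction Motors with Unknown Rotor Resistance and No Mechanical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the stator voltage and current reveal about an induction motor whose rotor resistance is unknown and whose load varies arbitrarily. The other electrical parameters are known. If the rotor flux is bounded and not confined to a circle or a line, the signals on $[0,\infty)$ are compatible with *at most three* pairs of flux and resistance, and three can occur. For a smooth flux with nonvanishing norm and frequency, we give a *necessary and sufficient* condition for uniqueness under every load. It involves only the way the flux crosses lines through the origin. We then construct a global, finite-dimensional observer for bounded operation in which the flux keeps turning and its norm stays away from zero and varies at a limited rate. In periodic operation it recovers flux and resistance whenever the terminal signals determine them. If turns with monotone or constant norm recur with bounded gaps, it recovers the flux exponentially with no further excitation. It then recovers the resistance as soon as the high-pass filtered squared flux norm is not square integrable. Under finite-energy measurement errors, no estimator can dispense with this last condition.

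## I. INTRODUCTION

Induction motors (IM) are routinely operated without a shaft sensor, and their rotor resistance depends strongly on temperature. It is therefore important to know when the terminal signals determine the flux, the speed and the resistance. Practice relies on two rules drawn from steady-state analysis: avoid zero stator frequency, and modulate the flux norm if the resistance is needed [2], [6]. We determine what becomes of these rules for large initial errors and arbitrary speed variations.

**Observability and Observer Problem.** Consider the voltage-fed IM with

- *measured* stator current and voltage;
- *known* inductances, stator resistance and number of pole pairs;
- *unknown* constant rotor resistance and *unknown, time-varying* load.

Characterize the operation modes in which flux, resistance and speed are uniquely determined, and design a globally convergent observer.

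**State of the Art.** The closest results fall into three groups.

- *Known resistance.* Local rank conditions are given in [3], [4]. Indistinguishable trajectories of the full model are studied in [5]. Available observers include locally stable reduced-order designs [7], global designs that treat the speed as a parameter under persistent excitation (PE) [8], and a Kazantzis–Kravaris–Luenberger (KKL) design [9].
- *Unknown resistance.* Pyrkin *et al.* [1] eliminate the speed through the dynamics of the flux norm. Their flux and resistance estimates converge globally if a $6\times6$ determinant $\Delta_e$ of filtered signals is not square integrable. They leave open the search for verifiable operation modes. Their condition fails whenever the flux norm is constant (Remark 3).
- *Synchronous motors.* For the non-salient permanent magnet motor with unknown resistance, Bernard and Praly [10] prove that there are at most six indistinguishable solutions, apart from degenerate cases. We know of no such bound for the IM.

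**About the Paper.** We start from the speed-free identity of [1] and make three contributions.

- **C1.** We prove the sharp bound of three solutions on $[0,\infty)$ for bounded fluxes not confined to a circle or a line.
- **C2.** We give a criterion for uniqueness under every load, which is exact for smooth fluxes with nonvanishing norm and frequency. It rests on the fact that the speed drops out of the comparison of two solutions whenever their fluxes are collinear. We also show that the two practical rules are insufficient, even for constant loads.
- **C3.** For a rotating flux whose norm varies at a limited rate (Assumption 1), we design an observer with no differentiation and no open-loop integration. Its convergence conditions are read off the flux curve.

Section II formulates the problem, and Section III derives the basic equation. Sections IV and V contain C1 and C2. Sections VI–VIII treat the flux, the resistance and the mechanical variables, and Section IX concludes. Two technical proofs are in the Appendix.

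**Notation.** We write $p=d/dt$, and $G(p)[w]$ for the output of the filter $G$ with input $w$. Exponentially decaying terms are denoted $\varepsilon_t$. For a nowhere zero flux, $r=|\lambda|$ is its norm and $\rho$ its continuous angle. A *full turn* is a time interval over which $\rho$ changes by $\pm2\pi$. Primes label a second motor and never denote derivatives.

## II. PROBLEM FORMULATION

The fixed-frame model, as in [1], is

$$
\dot\lambda=-\Big(\frac{R_r}{L_r}I_2-n_p\omega\mathcal J\Big)\lambda+R_r\beta i,\qquad
\sigma L_s\frac{di}{dt}=v-R_si-\beta\dot\lambda, \tag{1}
$$

$$
J\dot\omega=-n_p\beta\lambda^\top\mathcal Ji-T_L(t). \tag{2}
$$

Here $\lambda,i,v\in\mathbb R^2$ are the rotor flux, stator current and voltage, $\omega$ is the speed and $T_L$ is the load torque. The constants $R_s,R_r$ are the resistances, $L_s,L_r,M$ the inductances, $\sigma$ the leakage coefficient, $n_p$ the number of pole pairs and $J$ the inertia. Also, $\beta=M/L_r$ and $\mathcal J$ is the rotation by $\pi/2$. Define

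$$
\tau=\frac{L_r}{R_r},\quad u=\tau n_p\omega,\quad m=Mi,\quad \ell=\frac{\sigma L_s}{\beta M},\quad \psi=\lambda+\ell m,\quad f=\frac{v-R_si}{\beta}.
$$

Then (1) becomes

$$
\tau\dot\lambda+\lambda-m=u\mathcal J\lambda,\qquad \dot\psi=f. \tag{3}
$$

A *motion* is a triple $(\tau,\lambda,u)$ with $\tau>0$, $\lambda$ of class $C^1$ and $u$ continuous. It determines $m$ through (3). Every smooth motion is realized by the voltage and load computed from (1) and (2). Thus "under every load" means "for every $u$".

By (1), the terminal signals $(i,v)$ carry the same information as $(m,\dot\lambda)$. A *twin* of a motion is a motion $(\tau',\lambda',u')$ with the same $(m,\dot\lambda)$ and with $(\tau',\lambda')\ne(\tau,\lambda)$. Necessarily

$$
\lambda'=\lambda+c,\qquad \tau'=\tau+\delta
$$

for a constant $(c,\delta)\neq0$. We count twins by their values of $(c,\delta)$, which fix the speed wherever $\lambda'\ne0$. No observer can recover flux and resistance for both a motion and its twin.

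## III. A SPEED-FREE EQUATION

Put $g=\lambda+u\mathcal J\lambda$ and define the residual

$$
\begin{aligned}
E_{c,\delta}&:=(\lambda+c)^\top\big[(\tau+\delta)\dot\lambda+\lambda+c-m\big]\\
&=\delta\lambda^\top\dot\lambda+c^\top g+\delta c^\top\dot\lambda+|c|^2 .
\end{aligned}\tag{4}
$$

The second expression follows from (3). The identity $E_{0,0}=0$ is the flux norm equation of [1].

**Lemma 1.** *Let $(c,\delta)\ne0$ and $\tau+\delta>0$.*

*(i) The motion $(\tau+\delta,\lambda+c,u')$ is a twin if and only if*

$$
\delta\dot\lambda+c=\mathcal J\big[u'(\lambda+c)-u\lambda\big]. \tag{5}
$$

*If $c=\gamma n$ with $\gamma>0$ and $|n|=1$, and $w:=u'-u$, this is equivalent to*

$$
\delta n^\top\dot\lambda+\gamma=w\,n^\top\mathcal J\lambda, \tag{6}
$$

$$
\gamma u'=\delta(\mathcal Jn)^\top\dot\lambda-w\,n^\top\lambda. \tag{7}
$$

*(ii) Every twin satisfies $E_{c,\delta}\equiv0$. Conversely, if $E_{c,\delta}\equiv0$ and $\lambda+c$ never vanishes, then $(c,\delta)$ defines a twin.*

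*Proof.* Subtracting the two copies of (3) gives (5). Its components along $n$ and $\mathcal Jn$ are (6) and (7). For a twin, the bracket in (4) equals $u'\mathcal J(\lambda+c)$, so the residual vanishes. Conversely, a continuous vector orthogonal to the nonzero vector $\lambda+c$ is a continuous multiple of $\mathcal J(\lambda+c)$. ∎

If $\lambda\ne0$, $c=\gamma n$ and $\vartheta$ is the angle from $n$ to $\lambda$, then (4) reads

$$
E_{c,\delta}=(r+\gamma\cos\vartheta)\,\delta\dot r+\gamma(r\cos\vartheta+\gamma)-\gamma r(u+\delta\dot\rho)\sin\vartheta. \tag{8}
$$

## IV. NUMBER OF INDISTINGUISHABLE MOTIONS

The first main result requires neither rotation of the flux nor any bound on the speed.

**Proposition 1.** *Consider a motion on $[0,\infty)$ whose flux is bounded and is not contained in a circle or a straight line. Its terminal signals are compatible with at most three pairs $(R_r,\lambda)$. The bound is attained by a smooth periodic motion.*

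*Proof.* Let $(c_k,\delta_k)$ be twins, and let $a_k$ be real numbers with $\sum a_kc_k=0$. In $\sum a_kE_{c_k,\delta_k}=0$ the terms in $g$ cancel, leaving

$$
\frac d{dt}\Big[\tfrac12\Big(\sum a_k\delta_k\Big)|\lambda|^2+\Big(\sum a_k\delta_kc_k\Big)^{\!\top}\lambda\Big]=-\sum a_k|c_k|^2 .
$$

The bracket is bounded and has constant derivative, so it is constant. Its coefficients must vanish, since otherwise $\lambda$ lies on a circle or a line. Hence

$$
\sum a_kc_k=0\ \Longrightarrow\ \sum a_k|c_k|^2=0,\quad\sum a_k\delta_k=0,\quad\sum a_k\delta_kc_k=0. \tag{9}
$$

By (9), no twin has $c=0$. If $c_2=ac_1$, then (9) gives $a^2=a$ and $\delta_2=a\delta_1$, so the two twins coincide. Distinct twins therefore have linearly independent offsets.

Suppose there are three twins. Then $c_3=a_1c_1+a_2c_2$ with $a_1a_2\ne0$. The last identity in (9) gives $\delta_1=\delta_2=\delta_3=:\delta$, and the middle one gives $\delta(1-a_1-a_2)=0$. If $a_1+a_2=1$, then

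$$
a_1|c_1|^2+a_2|c_2|^2-|c_3|^2=a_1a_2|c_1-c_2|^2\ne0,
$$

contrary to (9). So $\delta=0$, and (4) gives $c_k^\top g=-|c_k|^2$ for $k=1,2$. Thus $g$ is constant. Since $|\lambda|^2=g^\top\lambda$, the flux lies on a circle, a contradiction.

For sharpness, take $c_1=(1,0)$, $c_2=(0,1)$ and $\delta_1=-\delta_2=\delta\in(0,\tau)$. The equations $E_{c_k,\delta_k}=0$ prescribe the components $g_k=-\delta_k(\lambda^\top\dot\lambda+\dot\lambda_k)-1$. For $\lambda\neq0$, this vector has the form $\lambda+u\mathcal J\lambda$ exactly when $g^\top\lambda=|\lambda|^2$, that is,

$$
\delta\big[(\lambda_2-\lambda_1)\lambda^\top\dot\lambda+\lambda_2\dot\lambda_2-\lambda_1\dot\lambda_1\big]=|\lambda|^2+\lambda_1+\lambda_2. \tag{10}
$$

The circle $\lambda=(3\cos(t/\delta)-1,\ 3\sin(t/\delta)-1)$ solves (10). On it $|\lambda|>\sqrt2$, so both sides are positive. They remain positive on a nearby noncircular ellipse. The left side is linear in $\dot\lambda$, so a smooth change of time makes this ellipse a periodic solution of (10). Since $\lambda+c_k\ne0$, Lemma 1(ii) provides two twins. ∎

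*Remark 1.* Circles must be excluded. In complex notation ($\mathcal J=j$), let $u$ be constant and $\lambda=\lambda_0+e^{j\nu t}$. Then (5) holds for every $\delta$, with $u'=u+\delta\nu$ and $c=j\delta\nu\lambda_0/(1-ju')$. The classical steady-state ambiguity is the case $\lambda_0=0$.

## V. VERIFIABLE OPERATION MODES

Let $\lambda$ be a nowhere zero $C^1$ curve on an interval. We call a line $\mathbb Rn$, $|n|=1$, *resonant* if there is a constant $\kappa\ne0$ such that

$$
n^\top\dot\lambda(t)=\kappa\quad\text{whenever }\lambda(t)\in\mathbb Rn .
$$

A line that is never met counts as resonant. Note that $n^\top\dot\lambda=\pm\dot r$ when $\lambda=\pm rn$.

**Proposition 2.** *Fix such a curve $\lambda$ and $\tau>0$.*

*(i) If no line is resonant then, for every $u$, all twins have flux $\lambda$.*

*(ii) Twins with flux $\lambda$ exist if and only if $r$ is constant. They then exist for every positive $\tau'\ne\tau$.*

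*(iii) Suppose $\lambda$ is smooth and some resonant line is met only at instants with $\dot\rho\ne0$. For every positive $\tau'\neq\tau$ there is a smooth $u$ for which a twin with time constant $\tau'$ and a different flux exists.*

*(iv) Twins with $\tau'=\tau$ are excluded for every $u$ if and only if $\lambda$ meets every line through the origin.*

*In particular, for smooth $\lambda$ with nowhere zero $\dot\rho$, the terminal signals determine flux, resistance and speed under every load if and only if $r$ is not constant and no line is resonant.*

*Proof.* (i) Let a twin have $c=\gamma n$ with $\gamma>0$. When $\lambda\in\mathbb Rn$, the right side of (6) vanishes, so $\delta n^\top\dot\lambda=-\gamma$. Either the line is never met, or $\delta\ne0$ and we may take $\kappa=-\gamma/\delta$. In both cases the line is resonant.

(ii) Apply Lemma 1(ii) to $E_{0,\delta}=\delta r\dot r$.

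(iii) Put $\delta=\tau'-\tau$ and orient $n$ so that $\gamma:=-\delta\kappa>0$. The function

$$
w=\frac{\delta(n^\top\dot\lambda-\kappa)}{n^\top\mathcal J\lambda}
$$

is smooth, because the denominator has only simple zeros and the numerator vanishes at each of them. It solves (6). Define $u'$ by (7) and set $u=u'-w$.

(iv) For $\delta=0$, equation (6) has a solution $w$ exactly when $\mathbb Rn$ is never met. The speeds then follow from (7). ∎

**Corollary 1.** *For a smooth, nowhere zero flux the following hold.*

*(a) If the flux sweeps an angle smaller than $\pi$, it is ambiguous under some load, even when $R_r$ is known.*

*(b) Half a turn at constant norm determines the flux under every load.*

*(c) A full turn with monotone, nonconstant norm determines flux, resistance and speed under every load.*

*(d) Let $\dot\rho=\nu\ne0$ be constant and $r=r_*+a\sin(\Omega t+\phi)$, with $0<a<r_*$ and $\Omega>0$, on a closed interval of length at least $3\pi/|\nu|$. Flux, resistance and speed are determined under every load if and only if $\Omega/\nu$ is not an odd integer.*

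*Proof.* In (a), some line is missed. In (b), every line is met with $n^\top\dot\lambda=0$. In (c), every line is met on both sides of the origin, once with $n^\top\dot\lambda\ge0$ and once with $n^\top\dot\lambda\le0$.

In (d), every line has three consecutive crossings. The values $x_0,x_1,x_2$ of $n^\top\dot\lambda$ there satisfy $x_0+x_2=-2\cos(\pi\Omega/\nu)\,x_1$. They can be equal and nonzero only if $\Omega/\nu$ is odd. If it is odd, all crossings of a given line have the same value, which is nonzero for a suitable line. ∎

Resonance also occurs in the constant-load setting of [1]. The next result is proved in the Appendix.

**Proposition 3.** *Let $\tau\ne\tau'$ be positive. For all sufficiently large $J$ there are smooth periodic twins with these time constants that both obey (2), with the same $J$ and with constant loads. Their fluxes are different, and each has nonconstant norm and nowhere zero frequency.*

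## VI. FLUX OBSERVER

By Corollary 1(a), some rotation is indispensable under arbitrary loads. From now on we work on $[0,\infty)$ under the following assumption.

**Assumption 1.** The signals $v,i,\lambda,\omega,\dot\omega$ are bounded, and $\tau$ lies in a known interval $\Theta=[\tau_-,\tau_+]\subset(0,\infty)$ of length $\bar\delta>0$. There are $r_0,T>0$ such that

$$
r\ge r_0,\qquad \bar\delta\,|\dot r|\le r_0/2,
$$

and every interval of length $T$ contains a full turn.

Of these data, the observer uses only $\Theta$. It is driven by measurements $m_y,f_y$ of $m,f$, with bounded error $d:=|m_y-m|+|f_y-f|$.

### A. Construction

Let $x\in\mathbb R^2$ and $\theta\in\Theta$ be candidate values of $\psi(t)$ and $\tau$. Fix $\alpha>0$, and put

$$
\mu=x-\ell m_y,\qquad \mathcal D=\partial_t+f_y^\top\nabla_x+\alpha .
$$

We propagate two polynomials in $(x,\theta)$ according to

$$
\mathcal DP=\Big(1-\frac{\alpha\theta}2\Big)|\mu|^2-\mu^\top m_y,\qquad
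\mathcal DV=\Big(P+\frac\theta2|\mu|^2\Big)^2. \tag{11}
$$

Here $P-(\frac1\alpha-\frac\theta2)|x|^2$ is affine in $x$ and affine in $\theta$. The polynomial $V-\alpha^{-3}|x|^4$ has degree at most three in $x$ and two in $\theta$.

The terms of top degree in $x$ satisfy (11) identically. Since $\nabla_x$ lowers the degree, matching the other coefficients gives a cascade of 36 first-order filters with pole $-\alpha$. Their initial states are arbitrary. The estimate is

$$
(\hat\psi,\hat\theta)\in\operatorname*{arg\,min}_{\mathbb R^2\times\Theta}V(t,\cdot,\cdot),\qquad \hat\lambda=\hat\psi-\ell m_y, \tag{12}
$$

with ties broken lexicographically. Polynomial filtering of this kind comes from KKL observers for motors [10], [11]. The use of $V$ follows the idea of minimum-energy estimation [12].

Let $Q_{c,\delta}=\frac1{p+\alpha}[E_{c,\delta}]$, with zero initial state, and define

$$
\|y\|_t^2=\int_0^te^{-\alpha(t-s)}y(s)^2ds,\qquad
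N(t)^2=e^{-\alpha t/2}+\int_0^te^{-\alpha(t-s)/2}d(s)^2ds .
$$

Below, $C$ denotes constants independent of $t$. They may depend on the motion, the tuning, $\sup d$ and the initial state of the observer. The next lemma is proved in the Appendix.

**Lemma 2.** *The errors $\hat c=\hat\psi-\psi$ and $\hat\delta=\hat\theta-\tau$ are bounded, and*

$$
\|Q_{\hat c(t),\hat\delta(t)}\|_t\le CN(t).
$$

### B. Convergence

A *monotonicity defect* is a measurable function $\eta\ge0$ with the following property. For each $t\ge T$, the interval $[t-T,t]$ contains a full turn on which either $\dot r\ge-\eta(t)$ throughout or $\dot r\le\eta(t)$ throughout. One may always take $\eta(t)=\max_{[t-T,t]}|\dot r|$. If each such interval contains a turn with monotone or constant norm, one may take $\eta=0$.

The signals $\lambda,\dot\lambda,u$ are bounded and Lipschitz, by (1) and Assumption 1. Hence their shifts by any $t_k\to\infty$ have a subsequence converging locally uniformly on $\mathbb R$. We call the limits *limit motions*. They inherit the conditions on $r$, $\dot r$ and full turns.

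**Proposition 4.** *Under Assumption 1, the error $\tilde\lambda=\hat\lambda-\lambda$ of (11)–(12) has the following properties.*

*(i) For $t\ge T$,*

$$
|\tilde\lambda(t)|\le C\big(N(t)+d(t)+\eta(t)\big). \tag{13}
$$

*In particular, convergence is exponential if $d=\eta=0$.*

*(ii) If $d\to0$ and no limit motion has a twin with $\tau'\in\Theta$ and a different flux, then $\tilde\lambda\to0$.*

*(iii) If no limit flux has constant norm or a resonant line, then (13) holds without the term $\eta$.*

*Proof.* Since $|\tilde\lambda|\le|\hat c|+\ell d$, it suffices to estimate $\hat c$.

(i) Let $K=\sup(|u|+\bar\delta|\dot\rho|)$. Choose $\vartheta_0\in(0,\pi/2)$ such that $\cos\vartheta-K|\sin\vartheta|\ge7/8$ for $|\vartheta|\le\vartheta_0$.

Fix $t\ge T$, and write $\hat c(t)=\gamma n$ and $\hat\delta(t)=\delta$. The turn in the definition of $\eta(t)$ contains intervals $I_+$ and $I_-$, of length $\vartheta_0/\sup|\dot\rho|$, on which $\vartheta$ is within $\vartheta_0$ of $0$ and of $\pi$, respectively. By (8),

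$$
\begin{aligned}
E&\ge(r+\gamma\cos\vartheta)\delta\dot r+\gamma\big(\gamma+\tfrac78r\big)&&\text{on }I_+,\\
E&\le(r+\gamma\cos\vartheta)\delta\dot r+\gamma\big(\gamma-\tfrac78r\big)&&\text{on }I_-.
\end{aligned}
$$

Suppose $\gamma\ge\frac34r_0$. Then $\delta\dot r\ge-r_0/2\ge-\frac23\gamma$, so $E\ge\frac5{24}\gamma r_0$ on $I_+$.

Suppose $\gamma<\frac34r_0$. Then $0<r+\gamma\cos\vartheta\le2\sup r$. On the whole turn, either $\delta\dot r\ge-\bar\delta\eta(t)$ or $\delta\dot r\le\bar\delta\eta(t)$. Use $I_+$ in the first case and $I_-$ in the second.

In all cases, one of $E$ and $-E$ is at least $\gamma r_0/8-C\eta(t)$ on an interval of fixed length in $[t-T,t]$. Let $\varphi\ge0$ be a smooth bump of fixed shape and unit integral supported there. Since $E=\dot Q+\alpha Q$,

$$
\frac{\gamma r_0}8-C\eta(t)\le\Big|\int\varphi E\Big|=\Big|\int(\alpha\varphi-\dot\varphi)Q\Big|\le C\|Q\|_t .
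$$

Lemma 2 now gives (13).

(ii) Suppose $(\hat c,\hat\delta)(t_k)\to(c,\delta)$ with $t_k\to\infty$ and $c=\gamma n\ne0$. Since $N\to0$, the corresponding functions $Q_k$ satisfy $\|Q_k\|_{t_k}\to0$. Choose $L_k\to\infty$ with $L_k\le t_k/4$ and $e^{\alpha L_k}\|Q_k\|_{t_k}\to0$. Then

$$
\int_{t_k-2L_k}^{t_k}Q_k^2\to0 .
$$

Shift time by $t_k-L_k$ and pass to a limit motion. The residuals $\dot Q_k+\alpha Q_k$ tend to zero in distributions, so the limit motion has $E_{c,\delta}\equiv0$ on $\mathbb R$.

At an instant with $\lambda=rn$, (8) gives $(r+\gamma)(\delta\dot r+\gamma)=0$. Hence $\gamma\le r_0/2$, and $\lambda+c$ never vanishes. Lemma 1(ii) yields a twin, contrary to the hypothesis.

(iii) We claim that $|(\hat c,\hat\delta)(t)|\le C\|Q_{\hat c(t),\hat\delta(t)}\|_t$ for large $t$. Together with Lemma 2 and $N(t)\ge e^{-\alpha t/4}$, this proves the assertion.

If the claim fails, there are $t_k\to\infty$ with $\|Q_k\|_{t_k}/\varepsilon_k\to0$, where $\varepsilon_k=|(\hat c,\hat\delta)(t_k)|>0$. Along a subsequence, $\varepsilon_k\to\varepsilon\ge0$ and $(\hat c,\hat\delta)(t_k)/\varepsilon_k$ tends to a unit vector $(c_*,\delta_*)$. The shifting argument of (ii), applied to $Q_k/\varepsilon_k$, gives a limit motion with

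$$
\delta_*\lambda^\top\dot\lambda+c_*^\top g+\varepsilon\big(\delta_*c_*^\top\dot\lambda+|c_*|^2\big)\equiv0 .
$$

If $c_*=0$, then $r$ is constant, which is excluded. So $c_*=\gamma_*n$ with $\gamma_*>0$. Whenever $\lambda\in\mathbb Rn$, the identity factors as

$$
(n^\top\lambda+\varepsilon\gamma_*)(\delta_*n^\top\dot\lambda+\gamma_*)=0 .
$$

An instant with $\lambda=rn$ gives $\gamma_*=-\delta_*\dot r$. Thus $\delta_*\ne0$ and, since $|\varepsilon\delta_*|\le\bar\delta$, also $\varepsilon\gamma_*\le r_0/2$. The first factor is therefore nonzero at every crossing. Hence $\mathbb Rn$ is resonant, a contradiction. ∎

## VII. ROTOR RESISTANCE ESTIMATION

Filtering the identity $E_{0,0}=0$ gives the scalar regression $\zeta=\Delta R_r+\varepsilon_t$, where

$$
\zeta=\frac p{p+\alpha}\big[|\lambda|^2\big],\qquad
\Delta=\frac2{L_r}\,\frac1{p+\alpha}\big[\lambda^\top(m-\lambda)\big].
$$

Let $\hat\zeta,\hat\Delta$ be the same signals computed from $\hat\lambda$ and $m_y$. We use a gradient law of the form employed in [1]:

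$$
\dot{\hat R}_r=k_r\hat\Delta\big(\hat\zeta-\hat\Delta\hat R_r\big),\qquad k_r>0. \tag{14}
$$

**Proposition 5.** *Under Assumption 1, $\hat R_r\to R_r$ from every initial condition in each of the following cases.*

*(i) $d,\eta\in\mathcal L_2$ and $\zeta\notin\mathcal L_2$.*

*(ii) $d\to0$ and no limit motion has a twin with $\tau'\in\Theta$.*

*If $d=0$ and the hypothesis of Proposition 4(iii) holds, the convergence is exponential.*

*Proof.* With $\tilde R=\hat R_r-R_r$ and $e=\hat\zeta-\hat\Delta R_r$, we have

$$
\dot{\tilde R}=-k_r\hat\Delta^2\tilde R+k_r\hat\Delta e. \tag{15}
$$

(i) Here $N\in\mathcal L_2$, so (13) gives $\tilde\lambda\in\mathcal L_2$. Since $\hat\lambda$ and $m_y$ are bounded, $e\in\mathcal L_2$ and $\hat\Delta\notin\mathcal L_2$. From (15),

$$
\frac d{dt}\tilde R^2\le-k_r\hat\Delta^2\tilde R^2+k_re^2 .
$$

Hence $\limsup\tilde R^2\le k_r\int_{t_0}^\infty e^2$ for every $t_0$, and $\tilde R\to0$.

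(ii) By Proposition 2(ii), no limit flux has constant norm. It follows that $\zeta$ is PE for large times. Otherwise there would be $t_k\to\infty$ with $\int_{t_k-k}^{t_k+k}\zeta^2\to0$. Since $\frac d{dt}|\lambda|^2=\dot\zeta+\alpha\zeta$, this would produce a limit flux of constant norm.

Proposition 4(ii) gives $\tilde\lambda\to0$. So $\hat\Delta$ is bounded and PE for large times, and $e\to0$. Thus (15) is an exponentially stable system with vanishing input.

Finally, the hypothesis of Proposition 4(iii) excludes twins of limit motions, by Proposition 2. If also $d=0$, then $e$ decays exponentially. ∎

The limit motions of a periodic motion are its own shifts. Propositions 4(ii) and 5(ii) therefore give the following optimality property.

**Corollary 2.** *Consider a periodic motion satisfying Assumption 1, with $d\to0$. If the terminal signals and $\Theta$ determine the flux, then $\tilde\lambda\to0$. If they also determine the resistance, then $\hat R_r\to R_r$.*

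We now show that the condition $\zeta\notin\mathcal L_2$ is imposed by the motor itself.

**Proposition 6.** *Let Assumption 1 hold and $\zeta\in\mathcal L_2$. For every $\tau'\in\Theta\setminus\{\tau\}$ there is a motion with time constant $\tau'$, bounded signals and load, the same flux angle, and flux norm at least $r_0/2$, such that $i'-i$ and $v'-v$ are square integrable and tend to zero. Hence no estimator recovers the resistance of both motors under all vanishing, finite-energy measurement errors.*

*Proof.* Initialize the filter so that $\zeta(0)=0$, which changes $\zeta$ only by $\varepsilon_t$. Then $b=r^2-\zeta$ satisfies $\dot b=\alpha(r^2-b)=\alpha\zeta$ and $b\ge r_0^2$. Thus both $r-\sqrt b$ and $\frac d{dt}\sqrt b$ belong to $\mathcal L_2$.

With $\delta=\tau'-\tau$, let $y$ solve

$$
\ell\tau'\dot y+(1+\ell)y=-\ell\delta\dot r,\qquad y(0)=0 .
$$

The decomposition $r=\sqrt b+(r-\sqrt b)$ shows that $y\in\mathcal L_2$. Assumption 1 gives $|y|\le r_0/2$ and a bound on $\dot y$, so $y\to0$.

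Set $\lambda'=(r+y)\lambda/r$ and define $u'$ by

$$
(r+y)(\tau'\dot\rho-u')=r(\tau\dot\rho-u).
$$

This $u'$ is bounded and Lipschitz, so the load is bounded. By (3), $m'$ and $m$ have the same component orthogonal to $\lambda$, and

$$
m'-m=(\delta\dot r+\tau'\dot y+y)\frac\lambda r=-\frac y\ell\,\frac\lambda r .
$$

Therefore $\psi'=\psi$, which gives $v'-v=R_s(i'-i)$. ∎

*Remark 2.* Let $\inf|\dot\rho|>2\Omega>0$ and $r=r_*+a(1+t)^{-\kappa}\sin\Omega t$, with $a,\kappa>0$ and Assumption 1 in force. For $T$ large enough, $\eta$ can be taken to be eventually zero. The flux is then recovered for every $\kappa$, while the threshold for the resistance is $\kappa\le1/2$. In particular, the modulation may die out.

*Remark 3.* Let $\Phi$ be the matrix of [1] whose determinant is $\Delta_e$, and let $\alpha_k$ be its six filter constants. By construction, the entries of $\Phi\,\mathrm{col}(1,0,0,\lambda,|\lambda|^2)$ are

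$$
\frac1{R_r}\frac{\alpha_kp}{p+\alpha_k}\big[|\lambda|^2\big]+\varepsilon_t .
$$

Multiplying by the bounded adjugate of $\Phi$ shows that $\Delta_e\notin\mathcal L_2$ implies $\zeta\notin\mathcal L_2$. It also shows that $\Delta_e$ decays exponentially when the flux norm is constant. The convergence result of [1] therefore does not cover that standard mode, whereas Proposition 4(i) recovers a rotating flux there.

## VIII. ROTOR SPEED OBSERVER AND LOAD TORQUE ESTIMATION

Only this stage of the observer uses (2), with $J$ known. The vector $z=\mathrm{col}(\lambda,\omega,T_L)$ obeys $\dot z=Az+B+\mathrm{col}(0,0,\dot T_L)$, where

$$
A=\begin{bmatrix}0&n_p\mathcal J\lambda&0\\0&0&-1/J\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}\frac{R_r}{L_r}(m-\lambda)\\[2pt]-\frac{n_p}{JL_r}\lambda^\top\mathcal Jm\\[2pt]0\end{bmatrix}.
$$

Form $\hat A,\hat B$ from $\hat\lambda,\hat R_r,m_y$, and put $H=[I_2\ \ 0\ \ 0]$. We apply the Kalman-like observer of [13]:

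$$
\begin{aligned}
\dot{\hat z}&=\hat A\hat z+\hat B+S^{-1}H^\top(\hat\lambda-H\hat z),\\
\dot S&=-\alpha S-\hat A^\top S-S\hat A+H^\top H,\qquad S(0)>0 .
\end{aligned}
$$

**Proposition 7.** *Let Assumption 1 hold, let $T_L$ be Lipschitz, and suppose $d,\tilde\lambda,\tilde R\to0$. Then*

$$
\limsup_{t\to\infty}\big(|\hat\omega-\omega|+|\hat T_L-T_L|\big)\le C\limsup_{t\to\infty}|\dot T_L| .
$$

*For constant load both errors tend to zero. They then do so exponentially if $d,\tilde\lambda,\tilde R$ do.*

*Proof.* Let $F(s,t)$ be the transition matrix of $\hat A$. It grows at most polynomially in $|t-s|$, because $\hat A$ is bounded and strictly upper triangular. Hence

$$
S(t)=e^{-\alpha t}F(0,t)^\top S(0)F(0,t)+\int_0^te^{-\alpha(t-s)}F(s,t)^\top H^\top HF(s,t)\,ds
$$

is bounded.

It is also uniformly positive definite. Otherwise, the integrals over $[t_k-1,t_k]$ for some $t_k\to\infty$ would yield, along a limit motion, a nonzero solution of $\dot\xi=A\xi$ with $H\xi=0$ on a unit interval. Since $r\ge r_0$, its speed component would vanish, and then so would its load component.

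For $\tilde z=\hat z-z$ and $W=\tilde z^\top S\tilde z$, differentiation gives

$$
\dot W\le-\alpha W+C\sqrt W\,\big(d+|\tilde\lambda|+|\tilde R|+|\dot T_L|\big),
$$

from which all the claims follow. ∎

## IX. CONCLUSIONS

With unknown rotor resistance and arbitrary load, a bounded flux that is not confined to a circle or a line leaves at most three solutions on $[0,\infty)$. For a smooth flux with nonvanishing norm and frequency, uniqueness under every load fails exactly when the norm is constant or some line is resonant. Under Assumption 1, the proposed observer converges in verifiable operation modes of the kind sought in [1].

The observer excludes sustained operation at zero frequency and assumes a known stator resistance. It also requires the global minimization of a polynomial in three variables. We have not tested it numerically or experimentally, and its use in closed loop is not analyzed here.

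## APPENDIX

### Proof of Proposition 3

Use complex notation, with $a\cdot b=\operatorname{Re}(\bar ab)$. Put $\delta=\tau'-\tau$ and $\varepsilon=n_p^2/(L_rJ)$, and let $c\ne0$. Twins with constant loads $n_pb/L_r$ and $n_pb'/L_r$ are the solutions of the autonomous system formed by (5) and

$$
\dot u=\varepsilon\tau\big[\operatorname{Im}(\bar\lambda m)-b\big],\qquad
\dot u'=\varepsilon\tau'\big[\operatorname{Im}(\overline{\lambda'}m)-b'\big],
$$

where $m=\tau\dot\lambda+(1-ju)\lambda$. Define

$$
w=u'-u,\qquad s=\frac{\tau w}\delta-u,\qquad
\lambda_0=\frac{(1-ju')c}{jw},\qquad \lambda_0'=\lambda_0+c=\frac{(1-ju)c}{jw},
$$

and $z=\lambda-\lambda_0$. Direct substitution gives

$$
\dot z=\frac{jw}\delta z-\frac{\lambda_0\dot u-\lambda_0'\dot u'}w,\qquad m=(1-ju)\lambda_0+(1+js)z,
$$

$$
\operatorname{Im}(\bar\lambda m)=s|z|^2-u|\lambda_0|^2+(s-u)\,\lambda_0\cdot z .
$$

The last formula also holds with $(\lambda',u',\lambda_0')$ in place of $(\lambda,u,\lambda_0)$.

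Fix $\nu>0$ and start from $z=1$, $u=\tau\nu-s$, $u'=\tau'\nu-s$, treating the initial value $s$ as a parameter. For $\varepsilon=0$ we have $z=e^{j\nu t}$. For small $\varepsilon$, consider the increments of $|z|^2/2$, $u$ and $u'$ over one revolution of $z$, divided by $2\pi\varepsilon/\nu$. They extend smoothly to $\varepsilon=0$, where they equal the averages

$$
-\frac{|c|^2}{2(\delta\nu)^3}\,G(s),\qquad
\tau\big(s-u|\lambda_0|^2-b\big),\qquad
\tau'\big(s-u'|\lambda_0'|^2-b'\big).
$$

Here

$$
G(s)=\tau(s-u)(1+u'^2)-\tau'(s-u')(1+u^2).
$$

This is a cubic in $s$ with leading coefficient $-2\delta\ne0$, and it does not depend on $c$. Choose $s_1<s_2$ with $G(s_1)G(s_2)<0$. Then choose $c\neq0$ so small that $|\lambda_0|,|\lambda_0'|<1/2$ for $s\in[s_1,s_2]$.

For small $\varepsilon$, the implicit function theorem gives $b,b'$, continuous in $s\in[s_1,s_2]$, that cancel the last two increments. The first increment has opposite signs at $s_1$ and $s_2$, so it vanishes in between. This gives a periodic solution.

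Its two fluxes are $C^1$-close to $\lambda_0+e^{j\nu t}$ and $\lambda_0'+e^{j\nu t}$. Both centers have modulus between $|c|/|\delta\nu|$ and $1/2$. Hence, for small $\varepsilon$, both norms are nonconstant and both frequencies are positive. ∎

### Proof of Lemma 2

The coefficients in (11) are bounded, being the states of a cascade of stable filters with bounded inputs and couplings. The leading term $\alpha^{-3}|x|^4$ of $V$ then shows that the minimizers in (12) exist and are bounded.

Fix $t$, a vector $c$ in a bounded set, and $\theta=\tau+\delta\in\Theta$. For $0\le s\le t$, follow the characteristic

$$
X(s)=\psi(t)+c-\int_s^tf_y=\psi(s)+c-\int_s^t(f_y-f).
$$

Let $q(s)$ be the value of $P+\frac\theta2|\mu|^2$ along it. On this curve $\mathcal D=\frac d{ds}+\alpha$, so

$$
V(t,\psi(t)+c,\theta)=\|q\|_t^2+e^{-\alpha t}V(0,X(0),\theta). \tag{16}
$$

Since $|X(0)|\le C(1+t)$, the last term is at most $CN(t)^2$ in absolute value.

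If $d=0$, then $\mu=\lambda+c$ along the characteristic, and (11) gives $\dot q+\alpha q=E_{c,\delta}$. In general, $|\mu-\lambda-c|\le\ell d(s)+\int_s^td$. Therefore $|\mu|^2$ and $\mu^\top m_y$ differ from their error-free values by at most $Ch(s)$, where

$$
h(s)=(1+t-s)\Big(d(s)+\int_s^td\Big).
$$

Integrating the first equation of (11), we obtain

$$
|q-Q_{c,\delta}|(s)\le C\Big(h(s)+\frac1{p+\alpha}[h](s)+(1+t)^2e^{-\alpha s}\Big).
$$

By the Cauchy–Schwarz inequality and Fubini's theorem,

$$
\|h\|_t^2\le2\int_0^te^{-\alpha(t-s)}(1+t-s)^3\Big(d(s)^2+\int_s^td^2\Big)ds\le CN(t)^2 .
$$

Young's convolution inequality gives $\|\frac1{p+\alpha}[h]\|_t\le\frac2\alpha\|h\|_t$. The third term has squared norm at most $\alpha^{-1}(1+t)^4e^{-\alpha t}$. Hence

$$
\|q-Q_{c,\delta}\|_t\le CN(t), \tag{17}
$$

uniformly in $c$ and $\theta$.

Since $Q_{0,0}=0$, (16) and (17) give $V(t,\psi(t),\tau)\le CN(t)^2$. The same bound holds at the minimizer. Applying (16) and (17) there proves the lemma. ∎
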